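\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\had}{\operatorname{had}}

\title{Hard Constraints and Factorization in Logical Credal Networks\\ and Markov Fields: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify languages of hard constraints, over any fixed finite domain, by the size of the factorizations that the global Markov condition guarantees. We assume that a language can assert the value of a variable, and that the constraints are the only source of zero probabilities. If a language simulates neither Horn clauses nor linear equations, then every Markov distribution on a graph with $m$ edges is, on its support, a product of factors with $O(\sqrt m)$ variables each. For every other language there are graphs with $n$ nodes and bounded degree whose Markov distributions require factors with $\Omega(n)$ variables and $2^{\Omega(n)}$ parameters. For any large enough fixed degree bound, the worst-case number of parameters is $\Theta(n)$, $2^{\Theta(\sqrt n)}$ or $2^{\Theta(n)}$, and we determine which case holds for each language. Through moral graphs, the factorization extends to Logical Credal Networks with directed cycles, under their global Markov semantics.
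\end{abstract}

\section{Introduction}

This paper studies how hard logical constraints affect the factorization of distributions that satisfy a Markov condition. The question comes from {\em Logical Credal Networks} (LCNs) \cite{Marinescu22}, where bounds on the probabilities of formulas give rise to a graph, and the graph gives rise to independence relations. Cozman \cite{Cozman23} obtained a factorization for LCNs whose structure is a chain graph, and directed cycles were later handled through Koster's theory \cite{Cozman25,Koster96}. Cozman's result assumes that every configuration has positive probability, so only tautologies can be certain. He asks which logical constraints should be admitted, and how they can be reconciled with factorization.

The difficulty is an old one: the Hammersley--Clifford theorem \cite{HC71} can fail when some probabilities are zero \cite{Moussouris74}. Later work has mostly looked for conditions under which factorization over cliques survives. There are algebraic conditions \cite{GMS06}, conditions based on foldings for bipartite graphs \cite{Chandgotia17}, and a theorem for binary distributions supported on natural distributive lattices \cite{KS24}. Much less is known about what should replace the theorem when it fails, a question raised by Chandgotia and Meyerovitch \cite{CM16}. For a logical formalism this question cannot be avoided, because a single equivalence between two propositions can destroy factorization over cliques (Example~\ref{ex:cycle}). One can always triangulate the graph \cite{Lauritzen96}, but the resulting factors may contain a constant fraction of all variables, even when degrees are bounded.

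We answer these questions for every language of constraints over a fixed finite domain. Throughout we adopt the global Markov condition, we let languages assert values of variables, and we give positive probability to every configuration that satisfies the constraints. We show that the dividing line is the ability to simulate Horn clauses or linear equations. If a language can do neither, there is a factorization theorem in which cliques give way to families of connected sets that touch pairwise and overlap little. On a graph with $n$ nodes and $m$ edges, factors then have $O(\sqrt m)$ variables and $n\,2^{O(\sqrt m)}$ parameters suffice. For propositions, no factor needs more variables than the order of the largest clique minor. If a language can do either, then on some graphs of bounded degree there is no parameterization of subexponential size. We refine this into a trichotomy, and we finish by extending the factorization to graphs with directed cycles.

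The same dividing line appears in the complexity of constraint satisfaction \cite{LT09}, and we rely on its known algebraic description \cite{HM88,Szendrei92,Valeriote09}. The other ideas that we borrow are credited where they are used.

\section{Graphs, Markov Conditions, and Brambles}\label{sec:graphs}

Until Section~\ref{sec:cycles}, $G$ is an undirected graph with a set $V$ of $n\ge1$ nodes and with $m$ edges. Each node is a random variable with values in a finite set $D$ of size $q\geq2$; for propositions, $D=\{0,1\}$. For $B\subseteq V$, the boundary $\bd(B)$ consists of the nodes outside $B$ that have a neighbor in $B$, and $\cl(B)=B\cup\bd(B)$. The {\em volume} $\vol(B)$ is the sum of the degrees of the nodes in $B$.

We write $x_H$ for the projection of a configuration $x\in D^V$ onto $H\subseteq V$. For $S\subseteq D^V$, we write $S_v$ for the set of values that node $v$ takes in $S$. A function $f$ on $S$ is {\em determined by} $H$ if $f(x)=f(y)$ whenever $x,y\in S$ agree on $H$.

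A {\em separation} is a partition $(L,M,R)$ of $V$, possibly with empty parts, such that no edge joins $L$ and $R$. A distribution $\Prob$ is {\em Markov} if $L$ and $R$ are independent given $M$ for every separation. This is the global Markov condition, as every separated triple of sets extends to a separation. When $x$ and $y$ agree on $M$, their {\em exchange} is the pair
\[
x'=(x_L,x_M,y_R),\qquad y'=(y_L,x_M,x_R).
\]
The independence relation says that $\Prob(x)\Prob(y)=\Prob(x')\Prob(y')$ for all such $x$ and $y$. So $\Prob$ is Markov if and only if its support $S$ is {\em exchange-closed} (it contains $x'$ and $y'$ whenever it contains $x$ and $y$) and $f=\log\Prob$ satisfies
\begin{equation}\label{eq:markov}
f(x)+f(y)=f(x')+f(y')
\end{equation}
for all exchanges within $S$. A real function on $S$ that satisfies Expression~(\ref{eq:markov}) is a {\em Markov function}. This linear point of view is that of Markov cocycles \cite{CM16}.

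\begin{definition}
Let $S$ be nonempty and exchange-closed. The {\em dimension} $d(S,G)$ is the dimension of the vector space of Markov functions on $S$. The {\em factor size} $w(S,G)$ is the least $k$ such that every Markov function on $S$ is a sum of functions, each determined by at most $k$ nodes.
\end{definition}

The Markov distributions with support $S$ form an exponential family with $d(S,G)-1$ free parameters, and each is, on $S$, a product of factors with at most $w(S,G)$ variables. The variables in a factor need not be adjacent. Writing $w=w(S,G)$, we have, for $w\geq1$,
\begin{equation}\label{eq:dw}
d(S,G)\le\binom nw q^w\le (eqn/w)^w .
\end{equation}

Our factors are described by brambles, a notion from the theory of treewidth \cite{ST93}.

\begin{definition}
A {\em bramble} is a finite list $B_1,\dots,B_k$, possibly empty, of nonempty connected sets of nodes such that $B_j$ meets $\cl(B_i)$ for all $i,j$. Its {\em congestion} is the largest number of sets in the list that contain a common node. A {\em cover} is a set of nodes that meets every $B_i$. A {\em bramble function} for this bramble is a function on $S$ that is determined by each of its covers.
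\end{definition}

The empty bramble gives the constant functions. A bramble made of single nodes is a clique, and it gives the functions of that clique. A bramble with congestion one is a clique minor.

Call a map $p:S\to S$ {\em coordinatewise} if $p(x)_v$ depends only on $x_v$, for each node $v$. We will use three simple facts.

\begin{lemma}\label{lem:basic}
Let $S$ be exchange-closed.
\begin{enumerate}
\item[(a)] If, for each separation, $f$ is determined by $L\cup M$ or by $M\cup R$, then $f$ is Markov. In particular, bramble functions are Markov.
\item[(b)] If $f$ is Markov and $p$ is coordinatewise, then $f\circ p$ is Markov, and it is determined by every set that determines $f$.
\item[(c)] If $f$ is Markov, and $p,\tilde p$ are coordinatewise maps such that $p(x)$ and $\tilde p(x)$ agree outside $B$ for all $x$, then $f\circ p-f\circ\tilde p$ is determined by $\cl(B)$.
\end{enumerate}
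\end{lemma}
\begin{proof}
(a) In the first case $f(x')=f(x)$ and $f(y')=f(y)$. In the second case $f(x')=f(y)$ and $f(y')=f(x)$. If neither $L\cup M$ nor $M\cup R$ covered a given bramble, then one of its sets would lie in $R$ and another in $L$, which is impossible.

(b) A coordinatewise map preserves agreement on any set of nodes, and it commutes with exchanges.

(c) Let $x$ and $y$ agree on $\cl(B)$, and take the separation $(B,\bd(B),V\setminus\cl(B))$. The configurations $p(x)$ and $\tilde p(y)$ agree on $\bd(B)$, and their exchange is the pair $p(y),\tilde p(x)$. Now apply Expression~(\ref{eq:markov}).
\end{proof}

\section{Hard Constraints in Logical Credal Networks}\label{sec:languages}

A LCN is a collection of assessments $\alpha\le\Prob(\phi\mid\varphi)\le\beta$ on propositional formulas. They induce a graph on the propositions, the {\em structure} \cite{Cozman23}. Propositions in $\varphi$ point to propositions in $\phi$, and for assessments in a designated class $\mathcal T_U$ the propositions in $\phi$ are joined by undirected edges. We follow the semantics proposed in \cite{Cozman23}, which imposes the global Markov condition of the structure. Any undirected graph can be produced by vacuous assessments $0\le\Prob(A\wedge A')\le1$ in $\mathcal T_U$. A {\em hard constraint} is an assessment $\Prob(\phi)=1$ in $\mathcal T_U$; its propositions form a clique.

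It is suggested in \cite[Section 5]{Cozman23} that factorization survives hard constraints, as long as the remaining configurations have positive probability. Over the cliques of the structure, it does not.

\begin{example}\label{ex:cycle}
Take the structure $A_1\sim A_2\sim A_3\sim A_4\sim A_1$ and the hard constraint $A_1\leftrightarrow A_2$. On the eight remaining configurations, let $\Prob$ be proportional to $2^{A_1A_3A_4}$. Then $A_1$ is independent of $A_3$ given $A_2,A_4$, and $A_2$ is independent of $A_4$ given $A_1,A_3$, because each of $A_1$ and $A_2$ fixes the other. So $\Prob$ is Markov. But $A_1A_3A_4$ is not a sum of functions of two variables, so $\Prob$ does not factorize over the edges. Note that $A_1A_3A_4$ is a bramble function for $\{A_1,A_2\},\{A_3\},\{A_4\}$.
\end{example}

We now fix the kinds of constraints that a user may write.

\begin{definition}
A {\em language} $\Gamma$ is a set of nonempty relations on $D$, each of finite arity, that contains all singletons $\{a\}$ with $a\in D$. A {\em constraint} applies a relation of $\Gamma$ to a tuple of variables, with repetitions allowed. A {\em $\Gamma$-network} is a graph $G$ with a list of constraints, each on pairwise adjacent nodes, whose set $S$ of solutions is nonempty.
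\end{definition}

The graph may have edges that carry no constraint. The set $S$ is exchange-closed, since the nodes of a constraint lie within $L\cup M$ or within $M\cup R$.

A relation is {\em definable} from $\Gamma$ if it is the projection, onto a tuple of distinct variables, of the solution set of finitely many constraints. The other variables in such a definition are {\em auxiliary}. We say that $\Gamma$ {\em simulates} a relation $\rho\subseteq F^3$ if there are $D'\subseteq D$ and a surjection $h:D'\to F$ such that the preimage of $\rho$, taken coordinatewise, is definable from $\Gamma$.

\begin{definition}
A language {\em simulates Horn clauses} if it simulates the relation $a\wedge b\to c$ on $F=\{0,1\}$. It {\em simulates linear equations} if it simulates the relation $a+b=c$ on some finite abelian group $F$ with at least two elements. A language that does neither is {\em semidistributive}.
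\end{definition}

In either kind of simulation, {\em every relation on $F$ that is definable from $\rho$ and singletons has a preimage that is definable from $\Gamma$}. Indeed, $D'$ is a projection of $h^{-1}(\rho)$, and each fiber of $h$ is obtained by asserting values for two coordinates of $h^{-1}(\rho)$. As $h$ is onto, we can then replace each relation in a definition by its preimage and restrict all variables to $D'$.

To explain the name, we need some terms from universal algebra. A {\em polymorphism} of $\Gamma$ is an operation $t:D^k\to D$ that, applied coordinatewise, preserves every relation in $\Gamma$. Polymorphisms are idempotent, $t(a,\dots,a)=a$, because they preserve singletons. A {\em subpower} is a nonempty subset of $D^I$, for a finite set $I$, that is preserved by all polymorphisms. Nonempty solution sets are subpowers, and so are projections of subpowers.

A {\em congruence} of a subpower $T$ is an equivalence relation on $T$ that is preserved by all polymorphisms. Agreement on a given set of coordinates is an example. Intersections of congruences are congruences, and so is the {\em join} $\alpha\vee\beta$, the transitive closure of the union. By idempotence, each class of a congruence is a subpower. A congruence is {\em maximal} if it is maximal among those that have at least two classes.

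We use two known results.
\begin{itemize}
\item[(F1)] A subpower in which no two coordinates are always equal is definable from $\Gamma$ \cite{BKKR69,Geiger68}. (If it has $r$ tuples, write the constraints that describe the table of an $r$-ary polymorphism, and project onto the entries given by its coordinates.)
\item[(F2)] For a finite idempotent algebra, at least one of the following holds. First, in every finite algebra in the variety that it generates, congruences satisfy the join-semidistributive law
\[
\mu\vee\alpha=\mu\vee\beta\quad\Longrightarrow\quad\mu\vee\alpha=\mu\vee(\alpha\cap\beta).
\]
Second, some subalgebra maps homomorphically onto $\{0,1\}$ with every operation acting as a conjunction of some of its arguments. Third, some subalgebra maps homomorphically onto a nontrivial abelian group with every operation acting as a sum of group endomorphisms of its arguments. This combines \cite[Theorem 9.11]{HM88}, \cite[Proposition 3.1]{Valeriote09} and \cite[Theorem 6.1]{Szendrei92}; see also \cite{LT09}.
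\end{itemize}

All that we need from them is the following form of J\'onsson's lemma \cite{Jonsson67}.

\begin{lemma}\label{lem:prime}
Let $\Gamma$ be semidistributive and let $\mu$ be a maximal congruence of a subpower. If an intersection of congruences is contained in $\mu$, then one of them is contained in $\mu$.
\end{lemma}
\begin{proof}
Apply (F2) to $D$ with all polymorphisms of $\Gamma$. In the second alternative the preimage of $a\wedge b\to c$ is a subpower, and in the third the preimage of $a+b=c$ is a subpower. In neither relation are two coordinates always equal, so (F1) would contradict semidistributivity. Hence the first alternative holds, and it applies to all subpowers. If neither $\alpha$ nor $\beta$ is contained in $\mu$, then $\mu\vee\alpha$ and $\mu\vee\beta$ are both the total relation. So $\mu\vee(\alpha\cap\beta)$ is total, and $\alpha\cap\beta$ is not contained in $\mu$. The statement follows by induction, as there are finitely many congruences.
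\end{proof}

\begin{example}\label{ex:languages}
Suppose $\Gamma$ has a {\em near-unanimity} polymorphism: an operation of arity $k\ge3$ that returns $a$ whenever at least $k-1$ arguments equal $a$. It cannot preserve the preimage of $\neg(a_1\wedge\dots\wedge a_k)$, nor that of $a_1+\dots+a_k=e$ with $e\ne0$. So $\Gamma$ is semidistributive. Taking the median, we cover 2-CNF formulas, as well as constraints on an ordered domain that are closed under minimum and maximum.

For propositions, Post's classification \cite{Post41,CKZ08} gives the full list. A language is semidistributive exactly when its relations can all be written as conjunctions of clauses from a single one of these families:
\begin{enumerate}
\item clauses with at most two literals;
\item literals, implications $A\to A'$, and clauses with only negative literals;
\item literals, implications $A\to A'$, and clauses with only positive literals.
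\end{enumerate}
\end{example}

\section{Semidistributive Languages and Factorization}\label{sec:upper}

In this section $\Gamma$ is a semidistributive language. Here is the replacement for the Hammersley--Clifford theorem.

\begin{theorem}\label{thm:factorization}
Let $\Gamma$ be semidistributive, and let $\Prob$ be a distribution whose support $S$ is a subpower (for instance, the solution set of a $\Gamma$-network). Then $\Prob$ is Markov with respect to $G$ if and only if $S$ is exchange-closed and
\[
\Prob(x)=\prod_j \psi_j(x)\qquad\text{for all }x\in S,
\]
where each $\psi_j$ is a positive bramble function for a bramble with congestion at most $q-1$.
\end{theorem}

Before the proof, we must find the sets that make up these brambles. Let $T\subseteq D^V$ be an exchange-closed subpower with at least two elements. For a maximal congruence $\mu$ of $T$, define its {\em block}
\[
B_\mu=\{v\in V:\ \text{any } x,y\in T \text{ with } x_v=y_v \text{ are in the same class of }\mu\}.
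\]
Thus the class of a configuration can be read at any single node of the block.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(a)] There are $x,y\in T$, in different classes of $\mu$, that agree outside $B_\mu$.
\item[(b)] The block $B_\mu$ is nonempty and connected.
\item[(c)] Each class $C$ of $\mu$ is an exchange-closed subpower. For $v\in B_\mu$, the sets $C_v$ partition $T_v$ as $C$ ranges over the classes; in particular $|C_v|<|T_v|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $v\notin B_\mu$, agreement at $v$ is a congruence that is not contained in $\mu$. By Lemma~\ref{lem:prime}, neither is the intersection of these congruences.

(b) Take $x,y$ from (a). They differ, so $B_\mu\neq\emptyset$. Suppose $B_\mu$ splits into nonempty sets $L$ and $R$ with no edge between them, and let $M=V\setminus B_\mu$. Then $(x_L,x_M,y_R)$ belongs to $T$. It agrees with $x$ at a node of $B_\mu$, and with $y$ at another. So it is in the class of both, a contradiction.

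(c) The statement about $C_v$ restates the definition of $B_\mu$. If $x,y\in C$, each configuration in their exchange belongs to $T$ and agrees with $x$ or $y$ at a node of $B_\mu$, so it belongs to $C$.
\end{proof}

Next we contract $T$ to a point, changing one block at a time. It is essential that all configurations move together, through coordinatewise maps. The idea of linking the identity to a constant through polynomial maps comes from work on polymorphisms of digraphs \cite{GMZ14,MZ12}.

\begin{lemma}\label{lem:contract}
There are coordinatewise maps $p_0,\dots,p_r:T\to T$ such that $p_0$ is the identity, $p_r$ is constant, and for each $j\geq1$ there is a maximal congruence $\mu$ of $T$ for which $p_{j-1}(x)$ and $p_j(x)$ agree outside $B_\mu$ for all $x\in T$.
\end{lemma}
\begin{proof}
Let $\theta$ be the join, over all maximal congruences $\mu$ of $T$, of agreement outside $B_\mu$. By Lemma~\ref{lem:blocks}(a), $\theta$ is contained in no maximal congruence. Hence $\theta$ is total.

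Let $\Pi$ be the set of maps $T\to T$ generated from the identity and the constant maps by applying polymorphisms pointwise. All these maps are coordinatewise, and $\Pi$ is a subpower of $D^{T\times V}$. For each $\mu$, relate $p,\tilde p\in\Pi$ when $p(x)$ and $\tilde p(x)$ agree outside $B_\mu$ for all $x$. This is a congruence of $\Pi$; let $\Theta$ be the join over all $\mu$. It suffices to show that $\Theta$ is total.

Suppose not, and extend $\Theta$ to a maximal congruence $\nu$ of $\Pi$. As $\theta$ is total, all constant maps lie in one class of $\nu$. For $x\in T$, consider the congruence of $\Pi$ given by $p(x)=\tilde p(x)$. The intersection of these congruences is equality, so by Lemma~\ref{lem:prime} the one for some $x$ is contained in $\nu$. That congruence relates the identity to the constant map with value $x$. So one class of $\nu$ contains all generators of $\Pi$. This class is a subpower, hence it is all of $\Pi$, a contradiction.
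\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factorization}]
Lemma~\ref{lem:basic}(a) gives the ``if'' part. For the converse we prove the following claim, and apply it with $T=S$, $f=\log\Prob$ and $\mathcal H=\emptyset$.

\smallskip
{\em Claim.} Let $T$ be an exchange-closed subpower, $f$ a Markov function on $T$, and $\mathcal H$ a family of sets of nodes, each of which determines $f$. Then $f$ is a sum of bramble functions on $T$, for brambles such that
\begin{enumerate}
\item[(i)] every set in the bramble meets every $H\in\mathcal H$;
\item[(ii)] every node $v$ lies in at most $|T_v|-1$ sets of the bramble.
\end{enumerate}

We use induction on $|T|$. If $|T|=1$, then $f$ is constant and the empty bramble will do. Otherwise, Lemma~\ref{lem:contract} gives
\begin{equation}\label{eq:telescope}
f=f\circ p_r+\sum_{j=1}^r\,(f\circ p_{j-1}-f\circ p_j).
\end{equation}
The first term is constant. Let $g=f\circ p_{j-1}-f\circ p_j$ be one of the others, with its congruence $\mu$ and block $B=B_\mu$. If $B$ misses some $H\in\mathcal H$, then $p_{j-1}(x)$ and $p_j(x)$ agree on $H$, so $g=0$. We may thus assume that $B$ meets every $H\in\mathcal H$. By Lemma~\ref{lem:basic}(b,c), $g$ is Markov, and it is determined by each set in $\mathcal H\cup\{\cl(B)\}$.

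For each class $C$ of $\mu$, apply the induction hypothesis to the restriction of $g$ to $C$, with the family $\mathcal H\cup\{\cl(B)\}$. This is possible by Lemma~\ref{lem:blocks}(c). Extend each resulting bramble function $\chi$ from $C$ to $T$ by zero, and append $B$ to its bramble $\mathcal B$. The extended functions, over all classes, add up to $g$. It remains to check each of them.

The new list is a bramble, because $B$ is nonempty and connected and every set in $\mathcal B$ meets $\cl(B)$. It satisfies (i). It satisfies (ii), because $|C_v|\le|T_v|$ for all $v$, with strict inequality for $v\in B$. Finally, let $x,y\in T$ agree on a cover of the new bramble. The cover meets $B$, so $x$ and $y$ are in the same class. If that class is not $C$, then $\chi(x)=\chi(y)=0$. If it is $C$, then $\chi(x)=\chi(y)$ because the cover also covers $\mathcal B$.
\end{proof}

When $S=D^V$, every block met in this proof is a single node, and we recover the Hammersley--Clifford theorem. In general blocks can be large. However, the bound on congestion forces every bramble to have a small cover; this is close to Fox's bound on the fractional Hadwiger number \cite{Fox11}.

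\begin{theorem}\label{thm:size}
Let $\Gamma$ be semidistributive, and let $S$ be an exchange-closed subpower on a graph $G$ with $n$ nodes and $m$ edges. Then
\[
w(S,G)\le 1+\sqrt{2(q-1)m}\qquad\text{and}\qquad d(S,G)\le n\,(2q)^{2+\sqrt{2m}}.
\]
\end{theorem}
\begin{proof}
By the claim just proved, the Markov functions are spanned by bramble functions with congestion at most $q-1$. Note that $|\cl(B)|\le1+\vol(B)$ for a connected set $B$, because the edges incident with $B$ connect $\cl(B)$.

Take such a bramble, with $k\ge1$ sets. Choosing one node from each set gives a cover with at most $k$ nodes. The volumes of the sets add up to at most $2(q-1)m$, so one set $B$ has volume at most $2(q-1)m/k$, and $\cl(B)$ is also a cover. The smaller of these two covers has at most $1+\sqrt{2(q-1)m}$ nodes. This proves the first bound.

For the second bound, let $\ell=\lfloor\sqrt{2m}\rfloor+1$, and call a set of nodes {\em light} if its volume is at most $\ell$. We treat two kinds of bramble separately.

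Suppose first that a bramble contains a light set $B$. Its functions are determined by $\cl(B)$, which has at most $\ell+1$ nodes. There are at most $n2^\ell$ light connected sets. Indeed, start from a node of $B$, and repeatedly ask whether the first unexamined neighbor of the nodes accepted so far belongs to $B$; at most $\ell$ answers identify $B$. So these bramble functions span a space of dimension at most $n2^\ell q^{\ell+1}$.

Suppose now that a bramble contains no light set. If two configurations agree outside a light set, then the nodes where they agree form a cover. So the functions of this bramble are constant on {\em clusters}, by which we mean the classes of the join of the congruences ``agree outside $U$'' over all light sets $U$. We show, by induction on $|T|$, that the number $N(T)$ of clusters of an exchange-closed subpower $T$ satisfies
\begin{equation}\label{eq:clusters}
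N(T)\le Z(T):=\prod_{v\in V}|T_v|^{\deg(v)/\ell}.
\end{equation}
This is clear if $N(T)=1$. Otherwise the cluster congruence is contained in a maximal congruence $\mu$. By Lemma~\ref{lem:blocks}(a), the block $B=B_\mu$ is not light. Each cluster of $T$ lies in a class $C$ of $\mu$ and is a cluster of $C$. By induction, and because $\vol(B)>\ell$,
\[
\frac{N(T)}{Z(T)}\le\sum_C\frac{Z(C)}{Z(T)}
\le\sum_C\prod_{v\in B}\left(\frac{|C_v|}{|T_v|}\right)^{\deg(v)/\vol(B)}
\le\sum_C\sum_{v\in B}\frac{\deg(v)}{\vol(B)}\,\frac{|C_v|}{|T_v|}=1.
\]
The third inequality compares weighted geometric and arithmetic means, and the equality is Lemma~\ref{lem:blocks}(c). This proves Expression~(\ref{eq:clusters}), and so $N(S)\le q^{2m/\ell}\le q^\ell$.

Altogether, $d(S,G)\le n2^\ell q^{\ell+1}+q^\ell\le n(2q)^{\ell+1}$.
\end{proof}

A graph with $m$ edges can contain a clique with about $\sqrt{2m}$ nodes. So, as a function of $m$ and for fixed $q$, semidistributive constraints leave the worst-case factor size of the same order as it is for positive distributions.

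For propositions we get a sharp bound on each individual graph. Let $\had(G)$ be the Hadwiger number of $G$, the largest order of a clique minor.

\begin{corollary}\label{cor:hadwiger}
Let $q=2$ and let $\Gamma$ be semidistributive. Then $w(S,G)\le\had(G)$ for every exchange-closed subpower $S$. On every graph $G$, equality is attained by a network whose constraints are equivalences between adjacent propositions.
\end{corollary}
\begin{proof}
A bramble with congestion one has at most $\had(G)$ sets, so it has a cover with at most $\had(G)$ nodes.

Conversely, let $B_1,\dots,B_k$ be a clique minor with $k=\had(G)$, and impose an equivalence on every edge inside each $B_i$. Each $B_i$ then carries one bit, and the product of the $k$ bits is a bramble function, hence Markov. Fix the nodes outside these sets, and take the alternating sum over the $2^k$ values of the bits. This sum is nonzero for the product. It is zero for any function determined by fewer than $k$ nodes, since those nodes miss some $B_i$. Hence $w(S,G)\ge k$.
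\end{proof}

\begin{example}
Suppose the structure of a LCN is an undirected planar graph, and its hard constraints are in 2-CNF. Every Markov distribution that is positive on the solutions is, on its support, a product of factors with at most four propositions each. In contrast, a triangulation of a planar graph may need cliques with order $\sqrt n$ nodes.

The corollary also covers every binary Markov distribution whose support is closed under $\wedge$ and $\vee$, since such a support is described by literals and implications. Kahle and Sullivant \cite{KS24} obtain factors over cliques, from the weaker pairwise Markov condition, when this lattice is natural. For general lattices and the global condition, clique minors take the place of cliques.
\end{example}

\section{Horn Clauses and Linear Equations}\label{sec:lower}

We now show that, for every other language, Theorem~\ref{thm:size} fails as badly as it can.

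\begin{theorem}\label{thm:lower}
Suppose $\Gamma$ simulates Horn clauses or linear equations. There are $\Delta$ and $\varepsilon>0$ such that, for all large $n$, some $\Gamma$-network with $n$ nodes and degrees at most $\Delta$ has $d(S,G)\ge2^{\varepsilon n}$ and $w(S,G)\ge\varepsilon n$.
\end{theorem}

The plan is to store an error-correcting code on an expander, so that one side of every separation already knows the whole codeword. The first lemma lets us use definable relations freely.

\begin{lemma}\label{lem:gadget}
Fix finitely many relations definable from $\Gamma$, and a degree bound. There is a constant $\kappa$ with the following property. Let $G_0$ have $n_0$ nodes and obey the degree bound, and let $S_0\neq\emptyset$ be the solution set of constraints that apply these relations to pairwise adjacent nodes of $G_0$. Then for every $n\ge\kappa n_0$ there is a $\Gamma$-network with $n$ nodes and degrees at most $\kappa$ such that $d(S,G)\ge d(S_0,G_0)$ and $w(S,G)\ge w(S_0,G_0)/\kappa$.
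\end{lemma}
\begin{proof}
Each node of $G_0$ is in a bounded number of distinct constraints. Replace each constraint by its definition, using new nodes for the auxiliary variables. Join these new nodes to each other and to the nodes of the constraint. Then add isolated nodes, with asserted values, until there are $n$ nodes. Degrees remain bounded.

The set $S$ projects onto $S_0$, and every separation of $G$ restricts to a separation of $G_0$. So each Markov function $f$ on $S_0$ gives, by composition with the projection, a Markov function on $S$. This proves the first inequality.

For the second, choose values of the auxiliary variables for each constraint and each tuple that satisfies it. This extends every $x\in S_0$ to a configuration in $S$, each coordinate of which depends on a bounded number of coordinates of $x$. Write the function induced by $f$ as a sum of functions of at most $w(S,G)$ variables, and substitute this extension.
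\end{proof}

The second lemma collects two standard random constructions; the first of them underlies low-density parity-check and expander codes \cite{Gallager62,SS96}. Let $\delta=1/1000$, and call the elements of $\{1,\dots,r\}$ {\em positions}.

\begin{lemma}\label{lem:expander}
For all large $r$ there exist:
\begin{enumerate}
\item[(a)] a list of at most $3r/4+1$ nonempty sets of positions, called {\em checks}, each of size at most $16$ and with each position in at most four checks, such that every nonempty set of at most $\delta r$ positions meets some check in exactly one position;
\item[(b)] a graph $J$ on the positions, with degrees bounded independently of $r$, in which any two disjoint sets of more than $\delta r$ positions are joined by an edge.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let each position make four independent uniform picks among $z=\lceil r/2\rceil$ boxes, and put it in the boxes that it picks. If a set of $s\le\delta r$ positions meets no box in exactly one position, then its $4s$ picks fall in at most $2s$ boxes. The probability that this happens for some set of size $s$ is at most
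\[
\binom rs\binom z{2s}\left(\frac{2s}{z}\right)^{4s}\le\left(\frac{16e^3s}{r}\right)^s\le3^{-s}.
\]
The sum over $s\ge1$ is less than one, so some outcome has no such set. Cut each box into the fewest pieces of size at most $16$. This preserves the property and gives at most $z+4r/16$ checks.

(b) Take $t$ independent uniform permutations $\pi$, and join $i$ to $\pi(i)$ whenever they differ. Two given disjoint sets of more than $\delta r$ positions are not joined with probability at most $(1-\delta)^{\delta rt}$. There are at most $3^r$ such pairs, so a large enough constant $t$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h:D'\to F$ give the simulation; in the Horn case, view $F=\{0,1\}$ also as a group under addition modulo two. A {\em codeword} is a vector $c\in F^r$ whose entries add up to zero on each check. The codewords form the kernel of a homomorphism, so there are at least $|F|^{r/4-1}\geq2^{r/4-1}$ of them.

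We build constraints over $F$, with one or two nodes for each position, and a distinct solution $y^c$ for each codeword $c$, such that:
\begin{equation}\label{eq:rigid}
\text{a solution that agrees with $y^c$ outside at most $\delta r$ positions equals $y^c$.}
\end{equation}
In both cases the constraints will ensure that, if a solution agrees with $y^c$ at all positions of a check but one, then it agrees at that position too. Property~(\ref{eq:rigid}) then follows by applying Lemma~\ref{lem:expander}(a) to the set of positions where the solution differs from $y^c$.

\noindent$\bullet$ {\em Linear equations.} Use one node per position, impose the equation of each check, and let $y^c=c$. These equations are definable from $a+b=c$ and singletons, through partial sums.

\noindent$\bullet$ {\em Horn clauses.} Use two nodes $y_{i,0}$ and $y_{i,1}$ for each position $i$, and impose $\neg(y_{i,0}\wedge y_{i,1})$. For each check $Q$, each $i\in Q$, and each vector $(e_j)_{j\in Q}$ of bits that add up to zero, impose
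\[
\Big(\bigwedge_{j\in Q\setminus\{i\}}y_{j,e_j}\Big)\ \to\ y_{i,e_i}.
\]
These clauses are definable from $a\wedge b\to c$ and singletons, by chaining auxiliary variables. Let $y^c_{i,e}=1$ exactly when $c_i=e$; this is a solution. If a solution $y$ agrees with $y^c$ on $Q\setminus\{i\}$, then $y_{i,c_i}=1$, and therefore $y_{i,1-c_i}=0$, as required.

In $G_0$, join two nodes if their positions are equal, or share a check, or are adjacent in $J$. Degrees are bounded. Let $S_0$ be the preimage under $h$ of the solution set. It is described by constraints on cliques of $G_0$ that use a fixed finite set of definable relations.

For a codeword $c$, let $f_c$ be the indicator function of $\{x\in S_0:h(x)=y^c\}$. Take a separation $(L,M,R)$ of $G_0$. The positions with a node in $L$ and the positions with a node in $R$ form disjoint sets that are not joined in $J$. So one of these sets, say the second, has at most $\delta r$ elements. By Property~(\ref{eq:rigid}), $f_c$ is determined by $L\cup M$. Hence $f_c$ is Markov, by Lemma~\ref{lem:basic}(a).

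The functions $f_c$ are nonzero and have disjoint supports, so $d(S_0,G_0)\ge2^{r/4-1}$. Lemma~\ref{lem:gadget}, with $r=\lfloor n/(2\kappa)\rfloor$, gives $d(S,G)\ge2^{\Omega(n)}$. Expression~(\ref{eq:dw}) then gives $w(S,G)=\Omega(n)$, because $s\log(eq/s)\to0$ as $s\to0$.
\end{proof}

The bound on dimension is not a defect of product forms. The Markov distributions with support $S$ form a manifold of dimension $d(S,G)-1$, so any smooth parameterization of them, with or without latent variables, needs exponentially many parameters. Nor is computational hardness to blame: satisfiability is easy both for Horn clauses and for linear equations.

\section{The Three Kinds of Language}\label{sec:trichotomy}

On graphs of bounded degree, positive distributions need only a linear number of parameters. It remains to see when a semidistributive language does equally well, and when the bounds of Theorem~\ref{thm:size} are reached.

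Call a set of configurations {\em connected} if any two of its elements are linked, within the set, by changing one variable at a time. Call $\Gamma$ {\em connected} if the solution set of every $\Gamma$-network is connected. This property of languages was characterized through dismantlability by Brice\~no et al.\ \cite{BBDL21}. Its use in bounding dimension goes back to the pivot property of Chandgotia and Meyerovitch \cite{CM16}.

Let $w_\Gamma(n,\Delta)$ and $d_\Gamma(n,\Delta)$ be the largest factor size and the largest dimension among $\Gamma$-networks with $n$ nodes and degrees at most $\Delta$.

\begin{theorem}\label{thm:trichotomy}
Every language $\Gamma$ falls in exactly one row of the following table. There is $\Delta_0$, depending on $\Gamma$, such that the rates in that row hold for every fixed $\Delta\ge\Delta_0$ as $n\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
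\begin{tabular}{l|c|c}
$\Gamma$ & $w_\Gamma(n,\Delta)$ & $d_\Gamma(n,\Delta)$\\ \hline
connected & $\Theta(1)$ & $\Theta(n)$\\
semidistributive and not connected & $\Theta(\sqrt n)$ & $2^{\Theta(\sqrt n)}$\\
simulates Horn clauses or linear equations & $\Theta(n)$ & $2^{\Theta(n)}$
\end{tabular}
\end{center}
The implied constants depend only on $\Gamma$ and $\Delta$.
\end{theorem}
\begin{proof}
If $\Gamma$ simulates Horn clauses or linear equations through $h$, then the relation $h(a)=h(b)$ on $D'$ is definable. It is not connected, whereas projections of connected sets are connected. So connected languages are semidistributive, and the rows are exclusive. The third row follows from Theorem~\ref{thm:lower} and the trivial bounds $w\le n$ and $d\le q^n$.

Let $\Gamma$ be connected, and let $S$ be the solution set of a $\Gamma$-network, with $|S|\ge2$. Every block $B_\mu$ of $S$ is a single node: if it had two nodes, changing one variable could never change the class of $\mu$. By Expression~(\ref{eq:telescope}) and Lemma~\ref{lem:basic}(c), every Markov function is a sum of functions determined by sets $\cl(\{v\})$. Hence $w\le\Delta+1$ and $d\le nq^{\Delta+1}$. A network with no edges and no constraints has $w=1$ and $d=1+n(q-1)$. This gives the first row.

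The upper bounds in the second row follow from Theorem~\ref{thm:size}, as $m\le\Delta n/2$. For the lower bounds, take a $\Gamma$-network whose solution set $T$ is not connected, with $|T|$ as small as possible. Let $\chi$ be the indicator function of one component of $T$. At least two nodes $u$ and $u'$ are not constant on $T$, or $T$ would be connected. Asserting a value for $u$ leaves fewer solutions, so they form a connected set, on which $\chi$ is constant. Thus $\chi(x)=\chi_u(x_u)$ for a function $\chi_u$ from $T_u$ onto $\{0,1\}$. Likewise, $\chi$ is determined by $u'$. The relation
\[
E=\{(x_u,y_u):\ x,y\in T,\ x_{u'}=y_{u'}\}
\]
is definable, using two copies of the constraints that share $u'$. It contains $(a,a)$ for all $a\in T_u$, and $(a,b)\in E$ implies $\chi_u(a)=\chi_u(b)$.

For $k\geq3$, take $k$ disjoint paths with $k-1$ nodes each, and impose $E$ along their edges. Add one edge between each pair of paths, using each node once. This graph $G_0$ has $k(k-1)$ nodes and degrees at most three, and the paths form a bramble. In any solution, $\chi_u$ is constant on each path, so each path carries a bit. All $2^k$ patterns of bits occur, through configurations that are constant on each path. Every function of these bits is a bramble function, so $d(S_0,G_0)\ge2^k$. The alternating sum in the proof of Corollary~\ref{cor:hadwiger}, taken over such configurations, gives $w(S_0,G_0)\ge k$. Lemma~\ref{lem:gadget}, with $k=\lfloor\sqrt{n/\kappa}\rfloor$, finishes the proof.
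\end{proof}

\begin{example}
Together with literals, the clause $A\vee A'$ gives a language in the first row, since any solution can be raised, one proposition at a time, to the largest one. The implication $A\to A'$ gives a language in the second row, since it defines equivalence. The rule $A\wedge A'\to A''$ gives a language in the third row.
\end{example}

\section{Directed Cycles}\label{sec:cycles}

Now let $\mathcal G$ be a graph with directed and undirected edges, possibly with directed cycles. It may be the structure or the mixed-structure of a LCN \cite{Cozman23}. A set $W$ of nodes is {\em ancestral} if it contains the parents and neighbors of its nodes. The {\em moral graph} $\mathcal G^m_W$ is obtained from the subgraph on $W$ in two steps. First, join any two nodes that have children in a common connected component of the undirected edges, where a single node may be a component. Then drop all directions.

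The global Markov condition GMC(C) of \cite{Cozman23} refers to triples of disjoint sets $\mathcal N_1,\mathcal N_2,\mathcal N_3$, and to the smallest ancestral set $W$ that contains them. It requires $\mathcal N_1$ and $\mathcal N_3$ to be independent given $\mathcal N_2$ whenever $\mathcal N_2$ separates them in $\mathcal G^m_W$. For positive distributions, Koster \cite{Koster96} related this kind of condition to factorizations of ancestral marginals. Projections of subpowers are subpowers, so the same route is open in the presence of semidistributive constraints.

\begin{theorem}\label{thm:cycles}
Let $\Gamma$ be semidistributive, and let $\Prob$ be a distribution whose support is a subpower. Then $\Prob$ satisfies the GMC(C) for $\mathcal G$ if and only if, for every nonempty ancestral set $W$, the marginal $\Prob_W$ has an exchange-closed support in $\mathcal G^m_W$ and is, on that support, a product of positive bramble functions of $\mathcal G^m_W$ with congestion at most $q-1$.

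In that case $\Prob$ is, on its support, a product of factors with at most $1+\sqrt{2(q-1)m}$ variables, where $m$ is the number of edges of $\mathcal G^m_V$. For propositions, factors with at most $\had(\mathcal G^m_V)$ variables suffice.
\end{theorem}
\begin{proof}
If $W$ is ancestral, a separation of $\mathcal G^m_W$ is a triple whose smallest ancestral superset is $W$. So the GMC(C) makes $\Prob_W$ Markov with respect to $\mathcal G^m_W$. Conversely, each independence relation required by the GMC(C) is an instance of the global Markov condition for one such marginal. The support of $\Prob_W$ is a subpower, so Theorem~\ref{thm:factorization} gives the equivalence. For the bounds, take $W=V$ in Theorem~\ref{thm:size} and Corollary~\ref{cor:hadwiger}.
\end{proof}

The lower bounds of the previous sections use undirected graphs, so they apply to this setting as well. The upper bounds, on the other hand, depend on the global condition.

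\begin{example}\label{ex:local}
Take $n/2$ disjoint edges, each with an equivalence between its two propositions. Every node is fixed by its neighbor, so every distribution on the $2^{n/2}$ solutions satisfies the local Markov condition of the original LCN semantics \cite{Marinescu22}. Under the global condition the edges are independent, and $n/2$ parameters suffice.
\end{example}

\section{Conclusion}

We have classified languages of hard constraints by the factorizations that they leave in place, under the global Markov condition and with positive probability on all solutions. A language that simulates neither Horn clauses nor linear equations admits a factorization over brambles of bounded congestion, with $O(\sqrt m)$ variables per factor. Through moral graphs, this holds even with directed cycles. Any other language requires exponentially many parameters on some graphs of bounded degree. For LCNs, the languages that always admit subexponential descriptions on such graphs are thus those in the three families of Example~\ref{ex:languages}.

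Several issues remain open. We do not know whether the congestion $q-1$ is best possible for $q>2$. Our lower bounds concern the worst case over a language, so particular sets of Horn rules may still behave well, and it would be useful to recognize them.

We have also said nothing about computation. The assessments of a LCN may admit distributions with further zeros, whose supports are not subpowers, and one should determine when these affect lower and upper probabilities. Finally, it remains to be seen whether the factorization of Theorem~\ref{thm:factorization} can be turned into faster inference algorithms.

\end{document}
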